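\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\vx}{\mathsf{v}}
\newcommand{\ed}{\mathsf{e}}
\newcommand{\ar}{\mathsf{a}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Undecidability of boundary controllability on a square for anisotropic parabolic systems with one control}
\author{Claude}
\date{Autonomous unpublished manuscript}
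\maketitle

\begin{abstract}
Boundary controllability has been characterized by explicit conditions for several classes of coupled parabolic systems with constant coefficients. We prove that no algorithmic criterion exists in general, already in dimension two. For systems $z_t-D_1\partial_1^2z-D_2\partial_2^2z+Az=0$ on a square, with rational matrices and one scalar control acting on two adjacent sides or on the whole boundary, null and approximate controllability are undecidable. This remains true when all the coefficients but one are fixed. Our examples have many equations and two different, non-diagonalizable, diffusion matrices. Their unobservable eigenfunctions reproduce the runs of a counter machine. We also prove that, for algebraic coefficients on $(0,\pi)$, or on $(0,\pi)^2$ with controls on full sides, both properties are equivalent at every time to the Fattorini-Hautus test. On $(0,\pi)$, with rational coefficients and any number of controls at one endpoint, deciding them is equivalent to deciding whether a plane curve has an integer point outside a given box.
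\end{abstract}

\section{Introduction and main results}

Let $T>0$, $N\in\{1,2\}$, $\Omega:=(0,\pi)^N$ and $Q_T:=(0,T)\times\Omega$. The control region $\Gamma$ is a nonempty union of sides of $\Omega$ (of endpoints, if $N=1$), and $\Gamma_0$ is the union of the sides $\{x_i=0\}$. We write $M^\star$ for the conjugate transpose of a matrix $M$ and $(e_i)$ for the canonical basis of $\R^n$. We also set $\N^\star:=\N\setminus\{0\}$ and $\Z^\star:=\Z\setminus\{0\}$.

This paper deals with the system
\begin{equation}\label{syst}
\left\{
\begin{array}{ll}
z_t-\sum_{i=1}^N D_i\partial_i^2z+Az=0&\hbox{in }Q_T,\\ \noalign{\smallskip}
z=B1_\Gamma v&\hbox{on }(0,T)\times\partial\Omega,\\ \noalign{\smallskip}
z(0,\cdot)=z^0&\hbox{in }\Omega,
\end{array}
\right.
\end{equation}
where $D_i,A\in\mathcal L(\R^n)$ and $B\in\mathcal L(\R^m;\R^n)$ are constant and, for some $\beta>0$,
\begin{equation}\label{ell}
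(D_iV,V)_{\R^n}\ge\beta|V|^2,\quad\forall V\in\R^n,\ 1\le i\le N.
\end{equation}
Given $z^0\in H^{-1}(\Omega;\R^n)$ and a control $v\in L^2((0,T)\times\Gamma;\R^m)$, the transposition method provides a unique solution $z\in L^2(Q_T;\R^n)\cap\mathcal C^0([0,T];H^{-1}(\Omega;\R^n))$. We study two properties:
\begin{itemize}
\item system \eqref{syst} is \emph{approximately controllable} at time $T$ if, for each $z^0$, the reachable states $z(T,\cdot)$ are dense in $H^{-1}(\Omega;\R^n)$;
\item system \eqref{syst} is \emph{null controllable} at time $T$ if, for each $z^0$, some control gives $z(T,\cdot)=0$.
\end{itemize}

For the ordinary differential system $y_t+Ay=Bu$, controllability is settled by one finite computation, the Kalman condition $\rank[A:B]=n$, where $[A:B]:=[B\,|\,AB\,|\cdots|\,A^{n-1}B]$. For the scalar heat equation it always holds (see \cite{FR} for $N=1$). Much of the theory of coupled parabolic systems looks for the condition that replaces Kalman's. Let
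$$
L^\star:=-\sum_{i=1}^ND_i^\star\partial_i^2+A^\star,\qquad D(L^\star):=H^2(\Omega;\C^n)\cap H^1_0(\Omega;\C^n),
$$
and let $\mathcal C\Phi:=B^\star D_i^\star\partial_i\Phi$ on the sides $\{x_i=0\}$ and $\{x_i=\pi\}$. Both kinds of controllability require the Fattorini-Hautus test \cite{Fat,Olive}:
\begin{equation}\label{FH}
\Phi\in D(L^\star),\quad\lambda\in\C,\quad L^\star\Phi=\lambda\Phi,\quad\mathcal C\Phi=0\hbox{ on }\Gamma\quad\Longrightarrow\quad\Phi=0.
\end{equation}
This is an infinite list of conditions. We recall what is known about it and about its sufficiency.

\paragraph{Diagonalizable diffusion matrices:}
With distributed controls and $D_i=D$, controllability is equivalent to $\rank[\mu D+A:B]=n$ for every Dirichlet eigenvalue $\mu$ of $-\Delta$, see \cite{ABDG}. The boundary problem with $N=1$ and $D_1=dI_n$ was solved in \cite{FGT10,ABGT11}. There, two frequencies $k\ne l$ interact only if $d(k^2-l^2)$ is a difference of eigenvalues of $A$, and the test is finite. Cylindrical domains are treated in \cite{BBGO}. On a rectangle, with $D_1=D_2=I_n$ and a control on two adjacent sides, Olive \cite{Olive} proved that the Kalman condition gives approximate controllability for $n=2$ but not always for $n\ge4$. Null controllability in this geometry is studied in \cite{BO}. With distinct diffusion coefficients, Diophantine approximation comes into play and a minimal time may appear \cite{LT,ABGT14}.

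\paragraph{Non-diagonalizable diffusion matrices:}
The rank condition for distributed controls was extended in \cite{FGT15} to Jordan blocks of size at most four, and in \cite{LZ} to all sizes. See \cite{CL,ALL} for measurable control sets and time-dependent matrices. On the boundary problem there is the phase field model of \cite{GS} and the work of Duprez, Gonz\'alez-Burgos and Souza \cite{DGS}, which is our starting point. They take $N=1$, $\Gamma=\{0\}$ and
\begin{equation}\label{jordan}
D_1=dI_n+\sum_{i=1}^{n-1}e_ie_{i+1}^\star,\qquad A=\alpha\,e_ne_1^\star,\qquad B=e_n\qquad(d\ge1,\ \alpha\in\R).
\end{equation}
They characterize controllability except when $n\ge4$ is even and $\alpha>0$. For $n=2$ and $\alpha>0$, their condition is $\sqrt\alpha/d\notin\N^\star$. When it fails, \emph{every} frequency $k$ is in resonance with $k+\sqrt\alpha/d$, and the obstruction has infinite dimension.

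\medskip

One would like to extend these results to all constant matrices, with a condition that can be checked from the coefficients. Our main result is that this is impossible. In dimension two, resonances like the one found in \cite{DGS} can be chained so as to perform any computation. Recall that $W\subset\N$ is \emph{recursively enumerable} if it is the set of inputs on which some program halts. For some such sets, no algorithm decides membership.

\begin{theorem}\label{t:main}
Let $N=2$ and let $W\subset\N$ be recursively enumerable. There exist $n$ and rational matrices $D_1^0\in\mathcal L(\R^{n-1})$ and $D_2,A\in\mathcal L(\R^n)$ with the following property. For $\tau\in\N^\star$, consider system \eqref{syst} with one control $(m=1)$ and
$$
D_1=\diag(D_1^0,\tau),\qquad B=e_{n-2}+e_{n-1}+e_n.
$$
Then \eqref{ell} holds and, for every $T>0$:
\begin{enumerate}
\item If $\tau\in\{2^h:h\in W\}$, the system is neither null nor approximately controllable at time $T$, even for $\Gamma=\partial\Omega$. The data that can be driven to zero lie in a closed subspace of infinite codimension.
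\item If $\tau\notin\{2^h:h\in W\}$, the system is null and approximately controllable at time $T$ whenever $\Gamma\supset\Gamma_0$.
\end{enumerate}
In particular, for a suitable $W$ and any $\Gamma\supset\Gamma_0$, no algorithm decides from $\tau$ whether the system is null, or approximately, controllable.
\end{theorem}

\begin{remark}\label{r:main}
We make some comments on Theorem \ref{t:main}.
\begin{itemize}
\item For every $\tau$, these systems satisfy $\rank[k_1^2D_1+k_2^2D_2+A:B]=n$ at all frequencies $k\in(\N^\star)^2$ (Remark \ref{r:kalman}). The undecidability comes entirely from cancellations on the boundary between different frequencies.
\item For rational matrices, test \eqref{FH} restricted to bounded frequencies is a finite computation. Hence no computable function of the coefficients bounds the first frequency at which it fails.
\item Undecidable problems are known for finite-dimensional control systems with nonlinearities, switching or constraints \cite{BT,FOPSW}. For linear partial differential equations, undecidability has been derived from Hilbert's tenth problem, with one independent variable for each unknown \cite{DL}. Our proof does not use Hilbert's tenth problem, and this is why two variables suffice.
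\item The modes that share an eigenvalue $\lambda$ will be indexed by points $\xi\in\Q(\ii)$ of the circle $|\xi|^2=\lambda$. The exponents of a few Gaussian primes in $\xi$ serve as counters, and rotations modify them. Storing counters as exponents of primes is an idea of Minsky \cite{Minsky} and Conway \cite{Conway}. The reduction of halting to periodicity in Lemma \ref{l:machine} is a weighted variant of an argument in \cite{BCN}.
\item The construction needs $D_1\ne D_2$, and we have not tried to make $n$ small. We do not settle the isotropic case $D_1=D_2$ on the square.
\end{itemize}
\end{remark}

The positive part of Theorem \ref{t:main} rests on our second result, which needs no assumption on the structure of the matrices.

\begin{theorem}\label{t:alg}
Let $N\in\{1,2\}$. Assume \eqref{ell} and that the entries of $D_i$, $A$ and $B$ are algebraic numbers. Then, for every $T>0$, null controllability at time $T$, approximate controllability at time $T$ and condition \eqref{FH} are equivalent.
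\end{theorem}

It is suggested in \cite[Remark 1.4]{DGS} that a minimal time could appear in the case left open there. Theorem \ref{t:alg} excludes this for algebraic $d$ and $\alpha$. For other parameters the minimal time can be infinite, so the arithmetic assumption cannot be removed.

\begin{proposition}\label{p:baire}
Let $N=1$ and $\Gamma=\{0\}$, and consider the matrices \eqref{jordan} with $n\ge4$ even. For $\alpha$ in a dense $G_\delta$ subset of $(0,\infty)$, system \eqref{syst} is approximately controllable at every time and null controllable at no time.
\end{proposition}

Our last result identifies the difficulty of the one-dimensional problem. Consider the following decision problems.
\begin{itemize}
\item[(C)] Given $n$, $m$ and rational matrices $D_1,A,B$ satisfying \eqref{ell}, decide whether \eqref{syst}, with $N=1$ and $\Gamma=\{0\}$, is null (equivalently, approximately) controllable.
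\item[(S)] Given $P\in\Z[x,y]$ and $R\in\N$, decide whether $P$ has a zero in $\Z^2\setminus[-R,R]^2$.
\end{itemize}

\begin{theorem}\label{t:1d}
Problems {\rm(C)} and {\rm(S)} are equivalent: each is solved by an algorithm that may call a solver of the other.
\end{theorem}

\begin{remark}
An algorithm for (S) would list the integer points of any plane curve that has finitely many. A general criterion for the systems on an interval considered in \cite{DGS} would therefore make Siegel's theorem \cite{Siegel} effective for plane curves over $\Z$. In the other direction, two is the smallest dimension in which undecidability occurs, unless (S) itself is undecidable.
\end{remark}

Section \ref{s:prelim} collects the tools. Theorem \ref{t:main} is proved in Section \ref{s:square}, using Theorem \ref{t:alg}. Section \ref{s:alg} contains the proofs of Theorem \ref{t:alg} and Proposition \ref{p:baire}, and Section \ref{s:1d} that of Theorem \ref{t:1d}.

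\section{Preliminaries}\label{s:prelim}

\subsection{Spectral analysis}\label{s:spec}

For $k\in(\Z^\star)^N$, put
$$
w_k(x):=\prod_{i=1}^N\frac{\sin(k_ix_i)}{k_i},\qquad L_k:=\sum_{i=1}^Nk_i^2D_i^\star+A^\star.
$$
Both depend only on the numbers $|k_i|$, and $L^\star(Vw_k)=(L_kV)w_k$ for $V\in\C^n$. By \eqref{ell}, the eigenvalues of $L_k$ have real part at least $\beta|k|^2-\|A\|$. Hence the eigenfunctions of $L^\star$ associated to $\lambda$ are the finite sums $\sum V_kw_k$, over $k\in(\N^\star)^N$, with $L_kV_k=\lambda V_k$. With our normalization, the derivative of $\sin(k_ix_i)/k_i$ is $1$ at $x_i=0$ and $(-1)^{k_i}$ at $x_i=\pi$.

For $\varphi^0\in H^1_0(\Omega;\C^n)$, the function $\varphi(t):=e^{-tL^\star}\varphi^0$ belongs to $L^2(0,T;D(L^\star))$ and depends continuously on $\varphi^0$. By the usual duality (see \cite[Chapter 11]{TW}), approximate controllability at time $T$ means that $\mathcal C\varphi=0$ on $(0,T)\times\Gamma$ implies $\varphi^0=0$. Null controllability means that
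\begin{equation}\label{obs}
\|\varphi(T)\|_{H^1_0}\le C\|\mathcal C\varphi\|_{L^2((0,T)\times\Gamma)},\quad\forall\varphi^0\in H^1_0(\Omega;\C^n).
\end{equation}
Since $e^{-TL^\star}$ is injective, null controllability implies approximate controllability, which implies \eqref{FH}. If an eigenfunction $\Phi$ violates \eqref{FH}, every datum that can be driven to zero satisfies $\langle z^0,\Phi\rangle=0$.

The next lemma shows that any quadratic polynomial with positive definite leading part is the spectrum of a small system on the square. The terms that are odd in $k_1$ or $k_2$ are produced by Jordan blocks, as in the eigenvalues $dk^2\pm\sqrt\alpha\,k$ of \cite{DGS}.

\begin{lemma}\label{l:block}
Let $N=2$ and let $q\in\Q[k_1,k_2]$ have degree two and a positive definite quadratic part. There exist rational matrices $D_1,D_2,A\in\mathcal L(\R^4)$ satisfying \eqref{ell}, and vectors $V(k)\in\Q^4$ with first component $1$, such that
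$$
\ker(L^\star-\lambda)=\operatorname{span}\{V(k)w_k:\ k\in(\Z^\star)^2,\ q(k)=\lambda\},\quad\forall\lambda\in\C.
$$
Moreover, $V(-k)=V(k)$ whenever $q(-k)=q(k)$.
\end{lemma}

\begin{proof}
To a quadratic form $Q(k)=ak_1^2+bk_1k_2+ck_2^2$ we associate
$$
H_Q:=k_1^2\begin{pmatrix}a&b\\0&a\end{pmatrix}+k_2^2\begin{pmatrix}c&0\\b&c\end{pmatrix}.
$$
The vectors $(1,\pm k_2/k_1)^\star$ form a basis of eigenvectors of $H_Q$, with eigenvalues $Q(k_1,\pm k_2)$. Write $q=Q+\ell+q(0)$, with $\ell$ linear, and define the three matrices by
$$
L_k:=\begin{pmatrix}H_Q+q(0)I_2&I_2\\H_{\ell^2}&H_Q+q(0)I_2\end{pmatrix}.
$$
In the above basis, $L_k$ splits into the two blocks
$$
\begin{pmatrix}Q(k')+q(0)&1\\ \ell(k')^2&Q(k')+q(0)\end{pmatrix},\qquad k'=(k_1,\pm k_2).
$$
The eigenvectors of such a block are the multiples of $(1,\pm\ell(k'))^\star$, with eigenvalues $q(\pm k')$. This is also true when $\ell(k')=0$. We may thus take $V(k):=(1,\,k_2/k_1,\,\ell(k),\,\ell(k)k_2/k_1)^\star$. The last assertion holds because $q(-k)=q(k)$ means $\ell(k)=0$.

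To obtain \eqref{ell}, use $b^2<4ac$ to pick a rational $\theta>0$ with $|b|/\theta<2a$ and $|b|\theta<2c$. Replace $L_k$ by $SL_kS^{-1}$ and $V(k)$ by $SV(k)$, where $S:=\diag(1,\theta,\varepsilon,\varepsilon\theta)$. The diagonal $2\times2$ blocks of $D_1^\star$ and $D_2^\star$ become coercive, and the other blocks are $O(\varepsilon)$. A small rational $\varepsilon>0$ gives the result.
\end{proof}

\subsection{Biorthogonal family}

We need a bound that is uniform over polynomially separated sets of exponents. The construction is the classical one of the moment method \cite{FR,ABGT11}.

\begin{lemma}\label{l:bio}
Let $\delta,K>0$. Let $\Sigma\subset\{\lambda\in\C:\Re\lambda\ge\max(2,\delta|\lambda|)\}$ satisfy
$$
\#\{\lambda\in\Sigma:|\lambda|\le r\}\le K\sqrt r\quad(r>0),\qquad|\lambda-\mu|\ge|\lambda|^{-K}\quad(\lambda\ne\mu\hbox{ in }\Sigma).
$$
For $\lambda\in\Sigma$ and $0\le j<n$, there is $\psi\in L^2(0,T;\C)$ with $\|\psi\|_{L^2}\le e^{C|\lambda|^{2/3}}$ and
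$$
\int_0^T\psi(t)\frac{(-t)^l}{l!}e^{-\mu t}\,dt=\delta_{\lambda\mu}\delta_{jl},\quad\forall\mu\in\Sigma,\ 0\le l<n.
$$
The constant $C$ depends only on $T$, $n$, $\delta$ and $K$.
\end{lemma}

\begin{proof}
Let $E(\zeta):=\prod_{\mu\ne\lambda}(1-\zeta/\mu)^n$. The counting bound gives $|E(\zeta)|\le e^{C|\zeta|^{1/2}}$. Let $\mathcal D$ be the disc $|\zeta-\lambda|\le|\lambda|^{-K}/2$. On $\mathcal D$, each of the $O(|\lambda|^{1/2})$ numbers $|1-\zeta/\mu|$ with $|\mu|\le4|\lambda|$ is at least $|\lambda|^{-K-1}/8$. Each of the others is at least $e^{-2|\zeta/\mu|}$, and $\sum_{|\mu|>4|\lambda|}|\mu|^{-1}\le C|\lambda|^{-1/2}$. Hence $|E|\ge e^{-C|\lambda|^{2/3}}$ on $\mathcal D$.

Set $h(\zeta):=(1-e^{-\zeta})/\zeta$ and $G(\zeta):=\prod_{r\ge1}h(ar^{-3/2}\zeta)$, where $a\sum_r r^{-3/2}=T$. Then $G$ is entire and $|G(\zeta)|\le e^{T\max(0,-\Re\zeta)}$. For real $y$ we have $|h(\ii y)|\le\min(1,2/|y|)$, so that $|G(\ii y)|\le Ce^{-c|y|^{2/3}}$. The disc $\mathcal D$ lies in the sector $\Re\zeta\ge\delta|\zeta|/2$, where $|h(\zeta)|\ge(1+|\zeta|)^{-C}$. Hence $|G|\ge e^{-C|\lambda|^{2/3}}$ on $\mathcal D$.

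Let $R$ be the Taylor polynomial of degree $n-1$ of $(\zeta-\lambda)^j/(EG)$ at $\lambda$. By Cauchy's estimates, its coefficients are at most $e^{C|\lambda|^{2/3}}$. The function $F:=EGR$ satisfies $F^{(l)}(\mu)/l!=\delta_{\lambda\mu}\delta_{jl}$ and $\|F\|_{L^2(\ii\R)}\le e^{C|\lambda|^{2/3}}$. Also, $e^{T\zeta/2}F(\zeta)$ has exponential type at most $T/2$. By the Paley-Wiener theorem, $F(\zeta)=\int_0^T\psi(t)e^{-\zeta t}\,dt$, and $\psi$ has the required properties.
\end{proof}

\subsection{Counter machines}

A \emph{counter machine} has finitely many states, counters $a_1,\dots,a_J$ with values in $\N$, and finitely many transitions. A transition leads from one state to another, concerns one counter $a_j$, and is of one of three kinds:
\begin{itemize}
\item an \emph{increment} is always allowed, and adds $1$ to $a_j$;
\item a \emph{decrement} is allowed if $a_j>0$, and subtracts $1$ from $a_j$;
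\item a \emph{zero test} is allowed if $a_j=0$, and leaves the counters unchanged.
\end{itemize}
From each state there leaves either no transition, or one increment, or one decrement and one zero test of the same counter. We require the two ends of a transition to be distinct. This is no restriction, since one can insert an increment followed by a decrement. For every recursively enumerable $W$, there is a counter machine $\mathcal U$ which, started in its initial state with counters $(h,0,\dots,0)$, reaches its final state if and only if $h\in W$; see \cite[Chapter 11]{Minsky}.

A \emph{closed run} is a nonempty finite sequence of consecutive allowed transitions that restores the state and the counters it started from. If each transition $\tr$ is given a weight $\wt(\tr)>0$, the weight of a run is the product of the weights of its transitions.

\begin{lemma}\label{l:machine}
Let $W\subset\N$ be recursively enumerable. There is a counter machine with one transition of weight $1/2$, one of weight $\tau$ and all the others of weight $1$, which has a closed run of weight $1$ if and only if $\tau\in\{2^h:h\in W\}$. The machine does not depend on $\tau$.
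\end{lemma}

\begin{proof}
We add four counters $b,b',f,f'$ to those of $\mathcal U$. The new machine repeats a round made of three phases.
\begin{enumerate}
\item While $b>0$, decrement $b$ (weight $1/2$) and increment $b'$ and $a_1$. The zero test that ends this loop has weight $\tau$.
\item Run $\mathcal U$ from its initial state until its final state. Before each of its steps, move one unit from $f$ to $f'$, and stop for good if $f=0$.
\item Empty the counters of $\mathcal U$. Then move the content of $b'$ to $b$, and that of $f'$ to $f$.
\end{enumerate}
No phase can last forever, whatever the counters. Up to a cyclic shift, a closed run is therefore a sequence of complete rounds. Each of them follows a phase 3, so it starts with all counters equal to zero, except possibly $b$ and $f$. If $b=h$ at that moment, the round contains a halting computation of $\mathcal U$ on the input $h$, has weight $\tau2^{-h}$, and restores $b=h$. So the closed run has weight $(\tau2^{-h})^r$, with $h\in W$ and $r\ge1$.

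Conversely, let $h\in W$. One round, started with $b=h$, $f$ large and the other counters equal to zero, is a closed run of weight $\tau2^{-h}$.
\end{proof}

\section{Boundary controllability on the square}\label{s:square}

In this section we prove Theorem \ref{t:main}. We fix the machine of Lemma \ref{l:machine}.

With a scalar control, two modes can cancel on a side as soon as they have the same eigenvalue and the same tangential frequency. We want these coincidences to follow the transitions of the machine. The main difficulty is to prevent all other coincidences from creating unobservable eigenfunctions, and we do so by congruences.

\subsection{Coding the machine by quadratic polynomials}

Consider the directed graph whose vertices are the states (\emph{type $1$}) and the transitions (\emph{type $2$}). A transition $\tr$ from $\st$ to $\st'$ gives two edges, $\st\to\tr$ and $\tr\to\st'$. Each edge has one vertex of each type. It is determined by these two vertices, because $\st\ne\st'$.

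Choose distinct odd primes as follows. For each counter, take a prime $p_j\equiv1\pmod4$ and write $p_j=g_j\overline{g_j}$ in $\Z[\ii]$. Take also a prime $p_0$ and, for each vertex $\vx$, three primes $p_\vx^+,p_\vx^-,p_\vx^0$. The primes $p_0,p_\vx^\pm,p_\vx^0$ are called \emph{auxiliary}. Let $\Pi$ be the product of all the chosen primes. As usual, $\Z_p$ and $\Q_p$ denote the $p$-adic integers and numbers.

We identify $\xi=X+\ii Y\in\Q(\ii)$ with $(X,Y)\in\Q^2$. Put $\xi_j^\pm:=X\pm\iota_jY\in\Q_{p_j}$, where $\iota_j\in\Z_{p_j}$ is a square root of $-1$. We choose this root so that the $p_j$-adic valuation of $\xi_j^+$ is the exponent of $g_j$ in $\xi$. For an integer $M\ge1$ to be fixed, let $\varrho_j:=(g_j/\overline{g_j})^M$. If a transition $\tr$ concerns $a_j$, we define
$$
(\rho_\tr,\,Z_{\tr,j}):=\left\{
\begin{array}{ll}
(\varrho_j,\ \Z_{p_j})&\hbox{for an increment},\\ \noalign{\smallskip}
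(\varrho_j^{-1},\ p_j\Z_{p_j})&\hbox{for a decrement},\\ \noalign{\smallskip}
(1,\ 1+p_j\Z_{p_j})&\hbox{for a zero test},
\end{array}
\right.
$$
and $Z_{\tr,j'}:=\Z_{p_{j'}}$ for $j'\ne j$. Note that $|\rho_\tr|=1$.

To each vertex $\vx$ we shall attach an affine function $\kappa_\vx:\Q^2\to\Q$. Each edge $\ed$ then gives an affine map
$$
K_\ed(\xi):=\left\{
\begin{array}{ll}
(\kappa_\st(\xi),\ \kappa_\tr(\xi))&\hbox{if }\ed=(\st\to\tr),\\ \noalign{\smallskip}
(\kappa_{\st'}(\rho_\tr\xi),\ \kappa_\tr(\xi))&\hbox{if }\ed=(\tr\to\st').
\end{array}
\right.
$$
These maps will be invertible, so Lemma \ref{l:block} will apply to the polynomials
$$
q_\ed(k):=|K_\ed^{-1}(k)|^2.
$$

An \emph{arc} is a pair $\ar=(\ed,k)$ with $k\in(\Z^\star)^2$. Its \emph{level} is $q_\ed(k)$. With $\xi:=K_\ed^{-1}(k)$, we say that the arc goes
$$
\hbox{from }(\st,\xi)\hbox{ to }(\tr,\xi)\ \hbox{ if }\ed=(\st\to\tr),\qquad
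\hbox{from }(\tr,\xi)\hbox{ to }(\st',\rho_\tr\xi)\ \hbox{ if }\ed=(\tr\to\st').
$$
These pairs are the \emph{nodes} of the arc. If its node of type $i$ is $(\vx,\eta)$, then $k_i=\kappa_\vx(\eta)$ and the level is $|\eta|^2$. An arc is determined by its edge and either of its nodes.

\begin{lemma}\label{l:code}
One can choose $M$ and the functions $\kappa_\vx$ so that all the maps $K_\ed$ are invertible and the following holds.
\begin{itemize}
\item[a)] If $(\tr,\xi)$ is a node of an arc, then $\xi\ne0$ and $\xi_j^+\in Z_{\tr,j}$ for all $j$.
\item[b)] Let $\tr$ lead from $\st$ to $\st'$. Assume that $\xi,\rho_\tr\xi\in\Z[\ii]$, that $\xi_j^+\in Z_{\tr,j}$ for all $j$, and that $\xi\equiv1\pmod{p^2}$ for all auxiliary $p$. Then $\kappa_\st(\xi)$, $\kappa_\tr(\xi)$ and $\kappa_{\st'}(\rho_\tr\xi)$ are even integers. Moreover, $\varrho_j\equiv1\pmod{p^2}$ for every prime $p\ne p_j$ dividing $\Pi$.
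\end{itemize}
For any two arcs $(\ed,k)$ and $(\ed',k')$ of the same level, with vertices $\vx$ and $\vx'$ of type $i$:
\begin{itemize}
\item[c)] If $\vx=\vx'$ and $k_i=k_i'$, the two arcs have the same node of type $i$.
\item[d)] If $\vx\ne\vx'$, then $|k_i|\ne|k_i'|$ and $k_i\equiv1\pmod{p_\vx^0}$.
\item[e)] If $\ed=\ed'$, then $k_2-k_2'=-u\,(k_1-k_1')$ for some $u\in U:=1+p_0^2\Z_{p_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: local models.} For each prime $p\mid\Pi$ we prescribe model functions with coefficients in $\Q_p$.
\begin{itemize}
\item For $p=p_j$, the model of every state is $\xi_j^-$. The model of a transition $\tr$ is $\xi_j^+$, $\xi_j^+/p$ or $(\xi_j^+-1)/p$, according to whether $Z_{\tr,j}$ is $\Z_p$, $p\Z_p$ or $1+p\Z_p$.
\item For $p=p_0$, the model is $(X-1+Y)/p^2$ for the states and $(X-1-Y)/p^2$ for the transitions.
\item For $p=p_\vx^+,\ p_\vx^-,\ p_\vx^0$, put $\theta:=p^2,\ -p^2,\ p$ respectively. The model of $\vx$ is $1+(X-1)/\theta$. The model of the other vertices of the same type is $(X-1)/p^2$. The model of the vertices of the opposite type is $Y/p^2$.
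\end{itemize}
Let $K_{\ed,p}$ be the affine map of $\Q_p^2$ obtained from these models by the formula for $K_\ed$, with $\rho_\tr$ replaced by $1$ when $p$ is auxiliary. Each $K_{\ed,p}$ is invertible. For auxiliary $p$, the set $K_{\ed,p}^{-1}(\Z_p^2)$ contains $(1,0)+p^2\Z_p^2$, with equality for $p=p_0$. Let $q_{\ed,p}(k)$ be the value of $X^2+Y^2$ at $K_{\ed,p}^{-1}(k)$. For $p=p_0$ we have $X=1+p^2(k_1+k_2)/2$ and $Y=p^2(k_1-k_2)/2$, whence
\begin{equation}\label{c0}
q_{\ed,p}\equiv1+p^2(k_1+k_2)\pmod{p^4}.
\end{equation}
For $p\in\{p_\vx^+,p_\vx^-,p_\vx^0\}$, with $\vx$ of type $i$, we get in the same way
\begin{equation}\label{c1}
\left\{
\begin{array}{ll}
q_{\ed,p}\equiv1+2\theta(k_i-1)\pmod{\theta^2}&\hbox{if $\vx$ is a vertex of }\ed,\\ \noalign{\smallskip}
q_{\ed,p}\equiv1+2p^2k_i\pmod{p^4}&\hbox{otherwise}.
\end{array}
\right.
\end{equation}
These are congruences in $\Z_p[k_1,k_2]$.

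\smallskip
\textbf{Step 2: approximation.} Let $K$ be an affine map close enough to $K_{\ed,p}$. Then $K$ is invertible, and $K^{-1}(\Z_p^2)=K_{\ed,p}^{-1}(\Z_p^2)$ because $KK_{\ed,p}^{-1}$ is close to the identity. Moreover, the quadratic polynomial associated to $K$ is congruent to $q_{\ed,p}$ modulo $p^4$.

At the auxiliary primes, the models do not depend on $M$. So there is $\sigma\ge4$ such that these conclusions hold for $K=K_\ed$ whenever the $\kappa_\vx$ agree with their models, and the $\rho_\tr$ with $1$, modulo $p^\sigma$. For $p\ne p_j$, the numbers $g_j$ and $\overline{g_j}$ are units of the finite ring $\Z[\ii]/p^\sigma\Z[\ii]$. We can therefore fix $M$ such that $\varrho_j\equiv1\pmod{p^\sigma}$ for all $j$ and all $p\ne p_j$ dividing $\Pi$.

The maps $K_{\ed,p_j}$ are now fixed as well. By the Chinese remainder theorem, $2\Z[1/\Pi]$ is dense in $\prod_{p\mid\Pi}\Q_p$. We take the three coefficients of each $\kappa_\vx$ in $2\Z[1/\Pi]$, congruent to those of the models modulo a high power of every $p\mid\Pi$. Then $K_\ed$ is invertible,
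\begin{equation}\label{latt}
K_\ed^{-1}(\Z_p^2)=K_{\ed,p}^{-1}(\Z_p^2),\quad\forall p\mid\Pi,
\end{equation}
and $q_\ed$ satisfies the congruences \eqref{c0} and \eqref{c1}.

\smallskip
\textbf{Step 3: verification.} By \eqref{latt} at $p_0$, and since $\rho_\tr\equiv1\pmod{p_0^2}$, every node $(\vx,\xi)$ of an arc satisfies $\xi\equiv1\pmod{p_0^2}$. In particular $\xi\ne0$. Together with \eqref{latt} at the primes $p_j$, this gives a).

In b), the three numbers belong to $2\Z[1/\Pi]$. By \eqref{latt}, they also belong to $\Z_p$ for all $p\mid\Pi$. Hence they are even integers.

In c), let $(\vx,\xi)$ and $(\vx,\xi')$ be the two nodes. The vector $\xi-\xi'$ is orthogonal to $\xi+\xi'$, because the levels agree. It is orthogonal to $p_0^2\nabla\kappa_\vx$, because $k_i=k_i'$. Modulo $p_0$, these two vectors are $(2,0)$ and $(1,\pm1)$. They are thus independent, and $\xi=\xi'$.

In d), the equality $q_\ed(k)=q_{\ed'}(k')$ and \eqref{c1} give $\theta(k_i-1)\equiv p^2k_i'\pmod{\theta^2}$. For the three primes, this yields
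$$
k_i\equiv1+k_i'\pmod{p_\vx^+},\qquad k_i\equiv1-k_i'\pmod{p_\vx^-},\qquad k_i\equiv1\pmod{p_\vx^0}.
$$
The first congruence excludes $k_i=k_i'$, and the second excludes $k_i=-k_i'$.

In e), the equality $q_\ed(k)=q_\ed(k')$ and \eqref{c0} give $u_1(k_1-k_1')+u_2(k_2-k_2')=0$ with $u_1,u_2\in U$. As $U$ is a multiplicative group, the proof is complete.
\end{proof}

\subsection{Construction of the system}

For each edge $\ed$, let $L_\ed^\star$ and $V_\ed(k)$ be given by Lemma \ref{l:block} for $q_\ed$. We add three scalar equations, indexed by $\nu=1,2,3$, with diffusion coefficients
$$
(d_{1,1},d_{1,2}):=(1,1),\qquad(d_{2,1},d_{2,2}):=(1,2),\qquad(d_{3,1},d_{3,2}):=(\tau,1).
$$
For $\ed=(\st\to\tr)$, put $\nu(\ed):=2$ if $\tr$ is the transition of weight $1/2$, and $\nu(\ed):=3$ if it is the distinguished transition of weight $\tau$. For all other edges, put $\nu(\ed):=1$. Thus $d_{\nu(\ed),1}/d_{\nu(\ed),2}=\wt(\tr)$ for every edge $\ed=(\st\to\tr)$.

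Let $p_*\ge5$ be a prime that divides no denominator of the coefficients of the $q_\ed$, and set $\omega_\nu:=\nu/p_*$. The sets $\omega_\nu+\Z$ are disjoint and contain no level. The operator $L^\star$ acts on $\Phi=((\varphi_\ed)_\ed,u_1,u_2,u_3)$, and its components are
$$
L_\ed^\star\varphi_\ed\qquad\hbox{and}\qquad-d_{\nu,1}\partial_1^2u_\nu-d_{\nu,2}\partial_2^2u_\nu+\omega_\nu u_\nu+\sum_{\nu(\ed)=\nu}\varphi_\ed^1,
$$
where $\varphi_\ed^1$ is the first component of $\varphi_\ed$. The corresponding matrices are rational and satisfy \eqref{ell}, and $\tau$ appears only as the last diagonal entry of $D_1$. With $B=e_{n-2}+e_{n-1}+e_n$, we have $\mathcal C\Phi=\sum_\nu d_{\nu,i}\partial_iu_\nu$ on the sides orthogonal to the $i$-th axis.

Let us describe the eigenfunctions. If $\lambda\in\omega_\nu+\Z$, only $u_\nu$ can be nonzero. It is a combination of functions $w_k$, $k\in(\N^\star)^2$, with distinct values of $k_2$. So \eqref{FH} holds for such $\lambda$, already on the side $\{x_1=0\}$.

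To an arc $\ar=(\ed,k)$ of level $\lambda$, with $\nu=\nu(\ed)$, we associate the eigenfunction $\Phi_\ar$ whose only nonzero components are
\begin{equation}\label{phia}
\varphi_\ed=(\lambda-d_{\nu,1}k_1^2-d_{\nu,2}k_2^2-\omega_\nu)V_\ed(k)w_k,\qquad u_\nu=w_k.
\end{equation}
The scalar factor in $\varphi_\ed$ does not vanish. If $\lambda$ is in none of the sets $\omega_\nu+\Z$, an eigenfunction is determined by its components $\varphi_\ed$. By Lemma \ref{l:block}, $\ker(L^\star-\lambda)$ is then spanned by the finitely many $\Phi_\ar$ of level $\lambda$. Write $d_{\ar,i}:=d_{\nu(\ed),i}$. A combination $\Phi=\sum c_\ar\Phi_\ar$ satisfies $\mathcal C\Phi=0$ on $\Gamma_0$ if and only if
\begin{equation}\label{bal}
\sum_{\ar:\,|k_2|=l}d_{\ar,1}c_\ar=0\qquad\hbox{and}\qquad\sum_{\ar:\,|k_1|=l}d_{\ar,2}c_\ar=0,\qquad\forall l\in\N^\star.
\end{equation}
If all the frequencies in the combination are even, \eqref{bal} gives $\mathcal C\Phi=0$ on the whole of $\partial\Omega$.

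\begin{remark}\label{r:kalman}
Consider two arcs with the same level and the same $(|k_1|,|k_2|)$. By d) they have the same edge, and by e) their frequencies are equal or opposite. By Lemma \ref{l:block}, they give the same $\Phi_\ar$. Each eigenspace of $L_k$ is therefore a line on which $B^\star$ does not vanish. This is the rank condition stated in Remark \ref{r:main}.
\end{remark}

\subsection{Proof of item 1 of Theorem \ref{t:main}}

By Lemma \ref{l:machine}, there is a closed run of weight $1$. We index its steps cyclically by $r$. At step $r$, the state is $\st_r$, the counters are $a_j(r)$ and the transition is $\tr_r$. Let $H$ be an upper bound for all the $a_j(r)$. Choose $\eta\in\Z[\ii]$ such that
$$
\eta\equiv1\pmod{p^2}\ \hbox{ for auxiliary }p,\qquad\eta\equiv1\pmod{g_j},\qquad\eta\equiv0\pmod{\overline{g_j}^{\,MH}}
$$
for all $j$. These $\eta$ form a translate of a lattice of $\C$. Put
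$$
\xi_r:=\eta\prod_j\varrho_j^{\,a_j(r)}\in\Z[\ii].
$$
Then $\xi_{r+1}=\rho_{\tr_r}\xi_r$, and $\xi_r\equiv1\pmod{p^2}$ for auxiliary $p$. Modulo $g_j$, we have $\xi_r\equiv0$ if $a_j(r)>0$ and $\xi_r\equiv1$ if $a_j(r)=0$. Since $\tr_r$ is allowed, Lemma \ref{l:code} b) shows that $\kappa_{\st_r}(\xi_r)$ and $\kappa_{\tr_r}(\xi_r)$ are even integers. They are nonzero if $\eta$ avoids finitely many lines, which leaves values of $\eta$ of arbitrarily large modulus.

For such $\eta$ we obtain arcs $\ar_r$ from $(\st_r,\xi_r)$ to $(\tr_r,\xi_r)$, and $\ar_r'$ from $(\tr_r,\xi_r)$ to $(\st_{r+1},\xi_{r+1})$, all of level $|\eta|^2$. As the run has weight $1$, there are numbers $y_r>0$ with $y_{r+1}=\wt(\tr_r)y_r$ all around the cycle. Define
$$
\Phi:=\sum_r\Big(\frac{y_r}{d_{\ar_r,2}}\,\Phi_{\ar_r}-y_{r+1}\Phi_{\ar_r'}\Big).
$$
The arcs $\ar_r$ and $\ar_r'$ have the same $k_2$, and their terms cancel in the first sum of \eqref{bal}. The arcs $\ar_r'$ and $\ar_{r+1}$ have the same $k_1$, and their terms cancel in the second sum. The frequencies are even, so $\mathcal C\Phi=0$ on $\partial\Omega$.

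All the coefficients attached to a given edge have the same sign. By \eqref{phia}, they cannot cancel in $\varphi_\ed^1$, so $\Phi\ne0$. Thus \eqref{FH} fails on $\partial\Omega$ for infinitely many eigenvalues $|\eta|^2$. Item 1 now follows from Section \ref{s:spec}. \hfill$\Box$

\subsection{Proof of item 2 of Theorem \ref{t:main}}

By Theorem \ref{t:alg} and Lemma \ref{l:machine}, it suffices to prove the following: if \eqref{FH} fails on $\Gamma_0$, the machine has a closed run of weight $1$.

So let $\mathcal S$ be a nonempty finite set of arcs of the same level, with coefficients $c_\ar\ne0$ satisfying \eqref{bal}. Two arcs $(\ed,k)$ and $(\ed,-k)$ of the same level give the same eigenfunction. We may therefore assume that
\begin{equation}\label{nopm}
\mathcal S\hbox{ does not contain two arcs of the form }(\ed,k),\ (\ed,-k).
\end{equation}
Call two distinct arcs of $\mathcal S$ \emph{$i$-partners} if they have the same $|k_i|$. By \eqref{bal}, every arc of $\mathcal S$ has a $1$-partner and a $2$-partner. Let $n_i$ be the number of vertices of type $i$ that occur in $\mathcal S$. We claim that
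\begin{equation}\label{part}
\hbox{if }n_i\ge2,\hbox{ any two $i$-partners have the same node of type }i.
\end{equation}
Indeed, by Lemma \ref{l:code} d), they have the same vertex $\vx$ of type $i$. Compare each of them with an arc of $\mathcal S$ whose vertex of type $i$ is not $\vx$. By d) again, $k_i\equiv k_i'\equiv1$ modulo the odd prime $p_\vx^0$. Hence $k_i=k_i'$, and c) gives \eqref{part}.

We distinguish three cases. The first two turn out to be impossible.

\smallskip
\noindent\textbf{Case A: $n_1=n_2=1$.} All the arcs have the same edge, and we identify them with their frequencies $k$. By e), each coordinate of $k\in\mathcal S$ determines the other. So $k$ has a unique $i$-partner $\sigma_i(k)$, whose $i$-th coordinate is $-k_i$, and $\sigma_i$ is an involution of $\mathcal S$. By e), $\sigma_1$ and $\sigma_2$ multiply the difference of the first coordinates of any two points by an element of $-U$. Every power of $\sigma_1\sigma_2$ thus multiplies it by an element of $U$.

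Suppose that $\sigma_1\sigma_2$ is not the identity. Then one of its powers $\sigma$ has prime order $\ell$. Take $k$ with $\sigma k\ne k$, so that $(\sigma k-k)_1\ne0$. We get
$$
0=\sum_{r=0}^{\ell-1}(\sigma^{r+1}k-\sigma^rk)_1=(\sigma k-k)_1\sum_{r=0}^{\ell-1}u_r,\qquad u_r\in U.
$$
This is impossible, since $\sum u_r\equiv\ell\not\equiv0\pmod{p_0^2}$. Hence $\sigma_1=\sigma_2$. But then $\sigma_1(k)=-k$, which contradicts \eqref{nopm}.

\smallskip
\noindent\textbf{Case B: $n_i\ge2$ and $n_{3-i}=1$.} By \eqref{part}, two $i$-partners share their node of type $i$. They also share their vertex of the other type, and hence their edge. They are then the same arc, a contradiction.

\smallskip
\noindent\textbf{Case C: $n_1\ge2$ and $n_2\ge2$.} Consider the finite directed graph formed by the arcs of $\mathcal S$ and their nodes. By \eqref{part}, every node belongs to at least two arcs. Hence there are at least as many arcs as nodes.

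On the other hand, at most one arc leaves each node. This is clear, except at a state with a decrement and a zero test of some $a_j$. There it follows from a), because $p_j\Z_{p_j}$ and $1+p_j\Z_{p_j}$ are disjoint. The numbers of arcs and nodes are therefore equal, and each node has exactly one outgoing and one incoming arc. So the graph is a disjoint union of directed cycles.

Take one of these cycles, with arcs $\ar_r$ from $(\st_r,\xi_r)$ to $(\tr_r,\xi_r)$ and $\ar_r'$ from $(\tr_r,\xi_r)$ to $(\st_{r+1},\xi_{r+1})$. By a), the exponent $m_j(r)$ of $g_j$ in $\xi_r$ belongs to $\N$. Put
$$
a_j(r):=\lceil m_j(r)/M\rceil.
$$
By a) again, $a_j(r)>0$ if $\tr_r$ decrements $a_j$, and $a_j(r)=0$ if $\tr_r$ is a zero test of $a_j$. Since $\xi_{r+1}=\rho_{\tr_r}\xi_r$, the numbers $a_j(r)$ change exactly as $\tr_r$ prescribes. The cycle is thus a closed run.

Finally, by \eqref{part}, the equation of \eqref{bal} that corresponds to a node involves only the two arcs at this node. Hence
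$$
d_{\ar_r,1}c_{\ar_r}+c_{\ar_r'}=0,\qquad c_{\ar_r'}+d_{\ar_{r+1},2}\,c_{\ar_{r+1}}=0.
$$
The nonzero numbers $y_r:=d_{\ar_r,2}c_{\ar_r}$ therefore satisfy $y_{r+1}=\wt(\tr_r)y_r$ around the cycle. The closed run has weight $1$, as required. \hfill$\Box$

\section{Parabolic systems with algebraic coefficients}\label{s:alg}

\subsection{Proof of Theorem \ref{t:alg}}

In view of Section \ref{s:spec}, we have to show that \eqref{FH} implies \eqref{obs} for every $T>0$.

\smallskip
\noindent\textbf{Step 1: separation of the eigenvalues.} After rescaling the time and the control, all the entries are algebraic integers of a number field $\mathbb K$. After adding to $A$ a large integer multiple of $I_n$, every eigenvalue $\lambda$ of $L_k$ satisfies
\begin{equation}\label{size}
\beta|k|^2+2\le\Re\lambda\le|\lambda|\le C|k|^2.
\end{equation}
These changes do not affect the statement.

We shall use Liouville's inequality. If $\gamma\ne0$ is an algebraic integer of degree at most $g$, and all its conjugates have modulus at most $H\ge1$, then $|\gamma|\ge H^{-g}$. Indeed, the product of the conjugates is a nonzero integer.

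An eigenvalue $\lambda$ of $L_k$ is an algebraic integer of degree at most $n[\mathbb K:\Q]$. Its conjugates are eigenvalues of conjugates of $L_k$, so they are bounded by $C|k|^2\le C|\lambda|$. Let $\mu\ne\lambda$ be another eigenvalue of $L^\star$. If $|\mu|\le2|\lambda|$, Liouville's inequality gives $|\lambda-\mu|\ge|\lambda|^{-K}$, with $K$ independent of $\lambda$ and $\mu$. If $|\mu|>2|\lambda|$, this bound is obvious.

\smallskip
\noindent\textbf{Step 2: the moment method along lines.} By density, we may take $\varphi^0=\sum\varphi_kw_k$ to be a finite sum over $k\in(\N^\star)^N$. Decompose $\varphi_k=\sum_\lambda\varphi_{k,\lambda}$, where $(L_k-\lambda)^n\varphi_{k,\lambda}=0$. Put $\mathcal O:=\|\mathcal C\varphi\|_{L^2((0,T)\times\Gamma)}$.

By a \emph{line} $\ell$ we mean a side of $\Gamma$, orthogonal to the $i$-th axis, together with a subset of $(\N^\star)^N$ obtained by letting $k_i$ vary and fixing the other coordinate, if there is one. For $k\in\ell$, set $C_{\ell,k}:=B^\star D_i^\star$ if the side is $\{x_i=0\}$, and $C_{\ell,k}:=(-1)^{k_i}B^\star D_i^\star$ if it is $\{x_i=\pi\}$. The corresponding tangential Fourier coefficient of $\mathcal C\varphi$ is
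$$
f_\ell(t)=\sum_\lambda\sum_{j<n}f_{\ell,\lambda,j}\frac{(-t)^j}{j!}e^{-\lambda t},\qquad f_{\ell,\lambda,j}:=\sum_{k\in\ell}C_{\ell,k}(L_k-\lambda)^j\varphi_{k,\lambda}.
$$
By orthogonality, $\|f_\ell\|_{L^2(0,T)}\le C|k|\,\mathcal O$ for any $k\in\ell$. By Step 1, the eigenvalues of the matrices $L_k$, $k\in\ell$, satisfy the assumptions of Lemma \ref{l:bio}, with constants independent of $\ell$. Consequently,
\begin{equation}\label{fl}
|f_{\ell,\lambda,j}|\le e^{C|\lambda|^{2/3}}\mathcal O.
\end{equation}

\smallskip
\noindent\textbf{Step 3: a quantitative form of \eqref{FH}.} Fix an eigenvalue $\lambda$, and let $S_\lambda$ be the set of $k\in(\N^\star)^N$ with $\det(L_k-\lambda)=0$. This determinant has degree exactly $n$ in $k_1^2$. Since $N\le2$, \eqref{size} gives $\#S_\lambda\le C|\lambda|^{1/2}$. Put $s:=n\,\#S_\lambda$ and consider the linear map defined on $\C^s$ by
$$
\mathcal M:(V_k)_{k\in S_\lambda}\longmapsto\bigg(\big((L_k-\lambda)^nV_k\big)_k,\ \Big(\sum_{k\in\ell\cap S_\lambda}C_{\ell,k}(L_k-\lambda)^jV_k\Big)_{\ell,\,j<n}\bigg).
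$$
Its kernel is invariant under $(V_k)\mapsto((L_k-\lambda)V_k)$, which is nilpotent there. A nonzero kernel would thus contain an eigenfunction violating \eqref{FH}. So $\mathcal M$ is injective, and it has a nonzero minor of order $s$.

The entries of $\mathcal M$ are algebraic integers of $\mathbb K(\lambda)$ whose conjugates are at most $|\lambda|^C$. The conjugates of any minor are therefore at most $s!\,|\lambda|^{Cs}\le e^{C|\lambda|^{2/3}}$. The degree of $\mathbb K(\lambda)$ is bounded, so Liouville's inequality bounds the nonzero minor from below by $e^{-C|\lambda|^{2/3}}$. We apply $\mathcal M$ to $(\varphi_{k,\lambda})_k$. Cramer's rule and \eqref{fl} yield
$$
|\varphi_{k,\lambda}|\le e^{C|\lambda|^{2/3}}\mathcal O.
$$
Using \eqref{size} once more, we conclude that
$$
\|\varphi(T)\|_{H^1_0}\le C\sum_k|k|^{2n}e^{-\beta T|k|^2+C|k|^{4/3}}\,\mathcal O\le C\,\mathcal O.
$$
This is \eqref{obs}. \hfill$\Box$

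\subsection{Proof of Proposition \ref{p:baire}}

Put $a:=\alpha^{1/n}$ and $\gamma:=2-2/n\in(1,2)$. By \cite[Proposition 2.1]{DGS}, the eigenvalues of $L_k$ are
$$
\lambda_{j,k}=dk^2+ak^\gamma e^{2\pi\ii j/n},\qquad0\le j<n,
$$
with eigenvectors $(1,\zeta,\dots,\zeta^{n-1})$, where $\zeta=k^2/(\lambda_{j,k}-dk^2)$. Such a vector lies in $\ker B^\star D_1^\star$ only if $1+d\zeta=0$. This equation, and each equation $\lambda_{j,k}=\lambda_{j',k'}$ with $(j,k)\ne(j',k')$, holds for at most one $a$. So \eqref{FH} holds outside a countable set of values of $a$. It then gives approximate controllability at every time, by Fattorini's theorem in the form \cite[Theorem 3.1]{DGS}.

Let $\mathcal G_r$ be the open set of those $a>0$ such that $|\lambda_{0,k}-\lambda_{n/2,l}|<e^{-k^3}$ for some integers $r\le k<l\le2k$. This difference vanishes at $a=d(l^2-k^2)/(k^\gamma+l^\gamma)$. Given $a_0>0$, this value tends to $a_0$ when $l=k+\lfloor a_0k^{\gamma-1}/d\rfloor$ and $k\to\infty$. Hence $\mathcal G_r$ is dense. By Baire's theorem, the points of $\bigcap_r\mathcal G_r$ outside the above countable set form a dense $G_\delta$.

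For such $a$, take a pair $(k,l)$ as above with $k$ large. Normalize the eigenvectors $V,V'$ of $\lambda_{0,k},\lambda_{n/2,l}$ by $B^\star D_1^\star V=B^\star D_1^\star V'=1$, so that $|V|\ge c>0$. For $\varphi^0=Vw_k-V'w_l$, we have $|\mathcal C\varphi(t)|\le Te^{-k^3}$ on $(0,T)$, whereas $\|\varphi(T)\|_{H^1_0}\ge ce^{-(d+a)Tk^2}$. So \eqref{obs} fails for every $T$. \hfill$\Box$

\section{Parabolic systems on an interval and integer points on curves}\label{s:1d}

We now prove Theorem \ref{t:1d}, writing $D:=D_1$. By Theorem \ref{t:alg}, problem (C) amounts to deciding \eqref{FH}.

\subsection{From (S) to (C)}

We may assume that $P$ has degree $\delta\ge1$. After a unimodular change of variables, the monomial $y^\delta$ occurs in $P$. The excluded integer points then form a known finite set $E$. The polynomial change of variables
$$
l:=y+x^2,\qquad\kappa:=l+\tfrac x2+\tfrac14
$$
maps $\Z^2$ bijectively onto $\Lambda:=(\frac14+\frac12\Z)\times\Z$, which is invariant under changes of sign of either coordinate. It transforms $P$ into a rational polynomial $G(\kappa,l)$ whose leading form is $c(\kappa-l)^{2\delta}$, with $c\ne0$. Define $F$ by $F(\kappa^2,l^2)=c^{-4}\prod_{\pm,\pm}G(\pm\kappa,\pm l)$. With $r:=4\delta$ and $\nu:=\lambda-\mu$, it has the form
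$$
F(\lambda,\mu)=\nu^r+\sum_{i+j<r}f_{ij}\,\mu^i\nu^j.
$$

We realize $F$ as a determinant. For each $(i,j)$ with $i+j<r$, take a directed cycle of length $r-j$. Let these cycles share one vertex and be otherwise disjoint. On the cycle $(i,j)$, give $i$ edges the weight $\mu$, one edge the weight $-f_{ij}$, and the others the weight $1$. The weighted adjacency matrix has the form $\mu N_0+A_0$, of some size $n_0\ge r$. No cycle consists only of edges of weight $\mu$, so $N_0$ is nilpotent. Since any two cycles meet,
$$
\det\big(\lambda-\mu(I+N_0)-A_0\big)=\nu^{n_0-r}F(\lambda,\mu).
$$
After a rational conjugation, $\|N_0\|<1$. Our first block is $-(I+N_0)\partial_x^2+A_0$, acting on an unknown $\varphi$.

Choose $R'\in\N$ with $|\kappa|\le R'$ on $E$. For each integer $a$ with $|a|\le R'$, put $b:=a+\frac14$ and consider the block
$$
-\begin{pmatrix}1&0\\1&1\end{pmatrix}\partial_x^2+\begin{pmatrix}b^2&4b^2\\0&b^2\end{pmatrix}.
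$$
Up to a multiple of the identity, this is the adjoint of the $2\times2$ system of \cite{DGS}. Its eigenfunctions are $(1,k/(2b))^\star w_k$, $k\in\Z^\star$, with eigenvalues $(k+b)^2$. Its spectrum is thus simple and equal to $\{(h+\frac14)^2:h\in\Z,\ h\ne a\}$. Take $n_0$ copies of this block, and let $\psi_a$ be the vector of their first components.

Let $L^\star$ be the direct sum of all the blocks. As $D$ is invertible, we can choose a rational $B$ for which the observations are
$$
\partial_x\varphi(0)-\partial_x\psi_a(0),\qquad|a|\le R'.
$$
A nonzero eigenfunction of the first block has $\partial_x\varphi(0)\ne0$, by uniqueness for ordinary differential equations. On each eigenspace of the $n_0$ copies with index $a$, the map $\partial_x\psi_a(0)$ is a bijection onto $\C^{n_0}$. Therefore \eqref{FH} fails if and only if all the blocks have a common eigenvalue.

Such an eigenvalue is $(h+\frac14)^2$ with $|h|>R'$. It is not an integer, so the factor $\nu^{n_0-r}$ plays no role. It follows that \eqref{FH} fails exactly when $G$ has a zero in $\Lambda$ with $l\ne0$ and $|\kappa|>R'+\frac12$. These zeros lie outside the image of $E$. The remaining zeros of $G$ in $\Lambda$ can be listed directly, because $G$ has a constant leading coefficient in each variable. Thus one call to (C) answers (S). \hfill$\Box$

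\subsection{From (C) to (S)}

We may assume that $D$, $A$ and $B$ have integer entries. Put $\Delta:=\det D$. For $1\le s\le n$, let $Z_s$ be the set of $k\in\C^s$ such that the $k_j^2$ are distinct and nonzero and, for some $\lambda\in\C$ and some nonzero vectors $V_j$,
$$
(k_j^2D^\star+A^\star)V_j=\lambda V_j\quad(1\le j\le s),\qquad\sum_{j=1}^sB^\star D^\star V_j=0.
$$
An eigenvalue involves at most $n$ frequencies. So \eqref{FH} fails if and only if some $Z_s$ has an integer point.

The set $Z_s$ is constructible over $\Q$. This set, and those derived from it below, can be computed by quantifier elimination over $\C$. Given $k_1$, there are finitely many possible $\lambda$, and each $\Delta k_j^2$ is an eigenvalue of $\operatorname{adj}(D^\star)(\lambda-A^\star)$. Hence $k\mapsto k_1$ has finite fibres on $Z_s$. Moreover, if $k_1\in\Z$, then $\lambda$ and all the $\Delta k_j$ are algebraic integers.

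We project $Z_s$ to the plane without creating integer points. Choose a homogeneous polynomial $H\in\Z[k_1,\dots,k_s]$ of degree $2s$ with no nontrivial zero modulo any prime $p\mid\Delta$. To obtain it, combine the squares of the norm forms of $\mathbb F_{p^s}/\mathbb F_p$ by the Chinese remainder theorem. For a linear form $\ell$ with integer coefficients, put
$$
\Theta(k):=(k_1,\ H(k)+\ell(k)).
$$
Some $\ell$ makes $\Theta$ injective on the fibre over a given transcendental value of $k_1$. The set of values of $k_1$ over which injectivity fails is constructible over $\Q$ and omits a transcendental number, so it is finite. We find a form $\ell$ with this last property by enumeration.

The set $\Theta(Z_s)$ differs by finitely many points from the zero set of some nonzero $P\in\Z[x,y]$. We can thus compute $R$ such that, outside $[-R,R]^2$, the integer points of $\Theta(Z_s)$ are the integer zeros of $P$, and each of them has a unique preimage $k\in Z_s$.

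This preimage is an integer point. Indeed, by uniqueness it is fixed by Galois conjugation, so it is rational and lies in $\Delta^{-1}\Z^s$. Suppose that $\min_j\operatorname{val}_p(k_j)=-e<0$ for some $p\mid\Delta$. Then $\operatorname{val}_pH(k)=-2se<\operatorname{val}_p\ell(k)$, and $H(k)+\ell(k)$ is not an integer, a contradiction.

Consequently, $Z_s$ has an integer point if and only if it has one with $|k_1|\le R$, or $P$ has an integer zero outside $[-R,R]^2$. The first condition is a finite computation, and the second is an instance of (S). This completes the proof of Theorem \ref{t:1d}. \hfill$\Box$

\end{document}
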